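# An Exact Limit on State Coupling in Resilient Consensus of Linear Agents With Continuous Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which agent dynamics admit Byzantine-resilient consensus in the following architecture. Each normal agent applies a memoryless decision rule to the values it receives, feeds the result to a stable, strictly proper, linear time-invariant system with unit static gain, and transmits the output. The rule may be any continuous, symmetric, odd and translation-equivariant map.

A dichotomy is proved. If the impulse responses are simultaneously triangularizable with nonnegative diagonal entries, then coordinate-wise trimming in a triangularizing basis withstands $f$-local attacks on every $(2f+1)$-robust digraph, also under event-triggered communication. Otherwise, for every such rule and every $r$, one Byzantine agent prevents consensus on some $r$-robust digraph under continuous communication. As an application, consider Euler–Lagrange agents with a common linear controller and constant inertia ranging over an open set. Resilience on all sufficiently robust digraphs then requires the feedback from the physical state to the transmitted variable to have rank at most one, and rank one is attainable.

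## I. Introduction

Resilient consensus asks the normal agents of a multi-agent system to agree although some of their neighbors send arbitrary data. For scalar first-order agents, trimming extreme values succeeds on every $(2f+1)$-robust digraph if each normal agent has at most $f$ Byzantine in-neighbors [2]. For $n$-dimensional first-order agents, agreement inside the convex hull of the initial states is possible under $((n+1)f+1)$-robustness [3].

Mechanical agents are harder to treat, since their inertia couples the coordinates. Fu, Wen, Zhao, Zheng and Li [1] handle networked Euler–Lagrange (EL) systems with an auxiliary-variable-based resilient decision (AVBRD) algorithm and event-triggered (ET) communication. Their auxiliary variables obey decoupled first-order dynamics and receive no feedback from the plant, so $(2f+1)$-robustness is enough. One may ask how much of this structure is needed. Could the agents exchange their physical positions, or let their tracking errors act on the auxiliary variables, if a better decision rule and a more robust graph were used?

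The closest earlier results give sufficient conditions on the dynamics. Dibaji and Ishii [4] treat sampled double integrators under a gain condition that makes the update matrix nonnegative, and they leave the role of that condition for further study. Higher-order agents are synchronized in [5], and a separate virtual layer is used in [6].

On the negative side, high-order consensus with fixed gains can lose stability on large networks, including directed rings, without any attacker [7]. Nonnegative impulse responses are also familiar from peak-to-peak string stability [8]. These results concern linear interconnections, so they do not exclude a nonlinear rule that removes overshoot on highly robust graphs.

This paper makes three contributions. First, it gives a necessary and sufficient condition on linear time-invariant agents for resilient consensus on all sufficiently robust digraphs. The necessity covers every continuous, symmetric, odd and translation-equivariant rule acting on the received values, and it assumes no validity condition. Within this class, if any rule works at any robustness level, then the rule of [1], in a suitable basis, works at level $2f+1$.

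Second, under two explicit conditions on the dynamics, the failure is shown to persist under small perturbations. A single attacker keeps the agents apart and moves the whole network along any sufficiently slow path.

Third, for EL agents with uncertain constant inertia and a common linear controller, the rank of the tolerable feedback from the plant to the transmitted variable is determined. Thus the separation used in [1] can be relaxed only slightly by linear designs.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm j=\sqrt{-1}$. For a causal kernel $P$, its Laplace transform is $\tilde P(s)$ and $\|P\|_1=\int_0^\infty\|P(t)\|dt$. A kernel is identified with its convolution operator, so $Pm$ is a convolution and $P^2$ is a cascade. The symbol $a^{[j]}$ denotes $j$ copies of $a$.

## II. Preliminaries and Problem Statement

### A. Graph Theory

The agents form a simple digraph on $N\ge2$ vertices, and $\mathcal N_i$ is the set of in-neighbors of agent $i$.

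**Definition 2.1** ([2]). A nonempty vertex set $S$ is *$r$-reachable* if $|\mathcal N_i\setminus S|\ge r$ for some $i\in S$. The digraph is *$r$-robust* if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.

Throughout, $r\ge2$. Applying the definition to $\{i\}$ and its complement shows that every in-degree is then at least $r$.

### B. Agent Dynamics

**Definition 2.2.** A *servo* is a real $n\times n$ kernel $P(t)=Ce^{At}B$, $t\ge0$, with $A$ Hurwitz and $\int_0^\infty P(t)dt=I$. It is *nonresonant* if $\tilde P(\mathrm j\omega)$ has spectral radius at most $1$ for every real $\omega$.

Let $\mathcal P$ be a nonempty family of servos, which may describe heterogeneity or uncertainty. Normal agent $i$ has a servo $P_i\in\mathcal P$, a decision $m_i$ and an output $y_i$, related by
$$
y_i=P_im_i,\qquad m_i(t)=\Phi\big((y_{j\to i}(t))_{j\in\mathcal N_i}\big)\quad(t\ge0).\tag{1}
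$$
Here $y_{j\to i}$ is the value that $i$ holds for its in-neighbor $j$. The restriction of $m_i$ to $t<0$ is a bounded measurable *history*, which encodes the initial state.

**Definition 2.3.** An *admissible rule* consists of maps $\Phi:(\mathbb R^n)^d\to\mathbb R^n$, one for each $d\ge r$, that are continuous, invariant under permutations of their arguments, and satisfy
$$
\Phi(b+\sigma y_1,\dots,b+\sigma y_d)=b+\sigma\Phi(y_1,\dots,y_d),\qquad b\in\mathbb R^n,\ \sigma=\pm1 .
$$
Different servos may use different rules. This dependence is suppressed in the notation.

Reflection about $a$, or about $(a+b)/2$, gives
$$
\Phi(a^{[d]})=a,\qquad \Phi(a^{[r]},b^{[r]})=\tfrac12(a+b).\tag{2}
$$

Let $\operatorname{mid}_f$ return, in each coordinate, the average of the $(f+1)$-th smallest and the $(f+1)$-th largest input. This is the AVBRD rule of [1]. It is admissible for $r\ge2f+1$, as are trimmed means and coordinate-wise medians in any basis.

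Under *continuous communication*, $y_{j\to i}=y_j$ for normal $j$. Under *ET communication*, $y_{j\to i}(t)=y_j(t^j_k)$ on $[t_k^j,t_{k+1}^j)$, where $t_0^j=0$ and, following [1],
$$
t^j_{k+1}=\inf\{t>t_k^j:\|y_j(t)-y_j(t_k^j)\|\ge\theta(t)\},\qquad \theta(t)=\frac{\alpha_1}{(t+\alpha_2)^{\alpha_3}},\tag{3}
$$
with $\alpha_1,\alpha_2>0$ and $\alpha_3>1$. Any additive perturbation of a received value is called a *link error*.

**Remark 2.1.** The auxiliary variable of [1] obeys (1) with $P(t)=\mu_1e^{-\mu_1t}I$. There each agent also uses a sampled copy of its own variable. By translation equivariance, this only adds a link error of order $\theta(t)$.

### C. Attack Model

As in [1], Byzantine agents know the past and present signals of the whole network and may send different values to different out-neighbors. Their messages are arbitrary locally bounded measurable functions. The attack is *$f$-local* if every normal agent has at most $f$ Byzantine in-neighbors. The set of normal agents is $\mathcal H$.

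### D. Problem Formulation

Call $\mathcal P$ *defensible* if there are an integer $r$ and admissible rules with the following property. On every $r$-robust digraph with at most one Byzantine agent, every solution of (1) under continuous communication satisfies
$$
y_i(t)-y_j(t)\to0\qquad(i,j\in\mathcal H),
$$
for all assignments of servos from $\mathcal P$, all histories and all attacks.

**Problem 2.1.** Characterize the defensible families, and find a level of robustness that suffices for them under $f$-local attacks.

## III. Main Results

### A. Design of the Attack

Fix $r$ and admissible rules. The first lemma certifies the robustness of all digraphs constructed below, and the second deals with resonant servos. Proofs of all lemmas are in the Appendix.

**Lemma 3.1.** Let the agents be linearly ordered, and let $R$ be a set of $2r-1$ agents. Suppose that each agent $i$ either has at least $r$ earlier in-neighbors or satisfies $R\setminus\{i\}\subseteq\mathcal N_i$. Then the digraph is $r$-robust.

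**Lemma 3.2.** If some servo in $\mathcal P$ is resonant, then some $r$-robust digraph without Byzantine agents has a solution with unbounded disagreement.

Lemma 3.2 is a ring instability of the kind studied in [7]. The main difficulty is the nonresonant case. For the rest of this subsection, fix a nonresonant $P_0\in\mathcal P$.

A *circuit* is a finite acyclic interconnection of constant *sources* and *gates*, operating for all $t\in\mathbb R$. A gate has a servo $P\in\mathcal P$ and a list of $d\ge r$ inputs. Each input is a source or the output of an earlier gate, with repetitions allowed. The only exception is that one input may be a Byzantine signal, which is periodic and piecewise constant. The decision of the gate is $\Phi(\text{inputs})$, and its output is $P$ applied to that decision.

In a digraph, a gate is implemented by a sufficiently large *cluster* of agents that have the same in-neighbors and receive the same Byzantine message. Repeated inputs are supplied by distinct members of a cluster. One Byzantine agent supplies all Byzantine signals.

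**Definition 3.1.** For a finite set $A\subset\mathbb R^n$, write $A\vdash x$ if, for every $\varepsilon>0$, some circuit with sources in $A$ has a gate whose output stays within $\varepsilon$ of $x$ at all times. A unit vector $z$ is a *barrier* if $A\vdash x$ always implies $z^Tx\le\max_{a\in A}z^Ta$.

The following properties will be used repeatedly.

**(C1)** Uniformly small perturbations of the inputs of the gates cause uniformly small changes of all decisions and outputs. This follows by induction along the circuit, since $\Phi$ is uniformly continuous on bounded sets and $\|P\|_1<\infty$. It remains true when members of a cluster receive different perturbations. In particular, $\vdash$ is transitive.

**(C2)** The relation $\vdash$ is invariant under translations and under $x\mapsto-x$. Hence $-z$ is a barrier whenever $z$ is.

**(C3)** The set $\{x:A\vdash x\}$ is closed. By (2) it contains $A$ and is closed under midpoints, so it is convex.

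**(C4)** Put $p_j(u)=\Phi(u^{[j]},0^{[r-j]})$. Then $p_0(u)=0$, $p_r(u)=u$ and $\{0,u\}\vdash p_j(u)$. At a gate with normal inputs $u^{[j]},0^{[r-1-j]}$, the attacker selects the decision $p_j(u)$ or $p_{j+1}(u)$ by sending $0$ or $u$.

By (2), two gates realize the linear filter $G=\frac12P_0(I+P_0)$. The first maps $y$ to $P_0y$, and the second averages $y$ and $P_0y$. Long cascades of $G$ remove oscillations.

**Lemma 3.3.** As $L\to\infty$, $\|G^L(I-P_0)^{6n}\|_1\to0$. Moreover, the following holds for all $T>0$ outside a countable set: if a circuit with sources in $A$ has a $T$-periodic output with mean $\bar y$, then $A\vdash\bar y$.

The next lemma is the central step. Near agreement, any admissible rule has a largest number of identical deviating inputs that it ignores in a given direction. The attacker can supply one more deviating input at moments of its choice. The gate then acts as a rectifier, which passes a piece of an overshoot and blocks the rest of the signal.

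**Lemma 3.4.** If $z$ is a barrier, then every rule maps $(z^\perp)^d$ into $z^\perp$, and every $P\in\mathcal P$ has a scalar function $h_P$ such that
$$
z^TP(t)=h_P(t)z^T,\qquad h_P(t)\ge0\quad(t\ge0).\tag{4}
$$

**Lemma 3.5.** If there is no barrier, then the vertex set $A_0$ of any sufficiently large cube centered at $0$ satisfies $A_0\vdash x$ for every $x\in\mathbb R^n$.

The last lemma is needed for sufficiency and does not involve $P_0$.

**Lemma 3.6.** Consider (1) with $n=1$, nonnegative servos and $\Phi=\operatorname{mid}_f$, on a $(2f+1)$-robust digraph under an $f$-local attack. If the link errors are $O((1+t)^{-\alpha})$ with $\alpha>1$, then
$$
\sup\{|m_i(t')-m_j(t'')|:\ i,j\in\mathcal H,\ t',t''\in[t,t+1]\}=O((1+t)^{-\alpha}).\tag{5}
$$

### B. Analysis of Resilient Consensus

**Theorem 3.1.** Let $f\ge1$, and let $\mathcal P$ be a nonempty family of servos. The following statements are equivalent.

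1. $\mathcal P$ is defensible.
2. There is an invertible real matrix $\Gamma$ such that $\Gamma P(t)\Gamma^{-1}$ is lower triangular with nonnegative diagonal for all $P\in\mathcal P$ and $t\ge0$.
3. For some invertible $\Gamma$, the rule $\Gamma^{-1}\operatorname{mid}_f(\Gamma y_1,\dots,\Gamma y_d)$ drives all normal outputs to a common constant on every $(2f+1)$-robust digraph, for all servos from $\mathcal P$, all histories and all $f$-local attacks. This holds under continuous communication and under (3). In the latter case, the inter-event times have a positive lower bound.

When not even the first row of a triangular form exists, the failure takes a stronger form.

**Theorem 3.2.** Suppose that $\mathcal P$ contains a nonresonant servo and that no $z\ne0$ satisfies (4) for all $P\in\mathcal P$. Fix any $r$, any admissible rules and any $\Delta>0$. Then there are an $r$-robust digraph with one Byzantine agent, servos from $\mathcal P$, nominal histories, normal agents $i_1,i_2$, and constants $\kappa,K>0$ with the following property.

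For every $\kappa$-Lipschitz path $\xi$ with $\xi(0)=0$, a causal attack enforces
$$
\|y_{i_1}(t)-y_{i_2}(t)\|\ge\Delta,\qquad \|y_i(t)-\xi(t)\|\le K\qquad(i\in\mathcal H,\ t\ge0)
$$
for all link errors bounded by $\kappa$ and all histories within $\kappa$ of the nominal ones.

*Proof of Theorem 3.2.* By Lemma 3.4 there is no barrier. Only this fact and the existence of $P_0$ are used below. Until Step 5, take $\xi=0$ and the nominal histories.

*Step 1: Switchable gates.* The differences $p_{j+1}(u)-p_j(u)$ for the rule of $P_0$ sum to $u$, so they span $\mathbb R^n$. Choose $n'=2^\nu$ of them that span, with repetitions allowed, and write them as $2w_1,\dots,2w_{n'}$.

By (C4) and translation, for each $b$ and $l$ there is a gate with servo $P_0$ and constant sources whose decision is $b+\sigma_lw_l$, where the attacker selects $\sigma_l=\pm1$. Fix linear functionals $c_l$ such that $x=\frac1{n'}\sum_lc_l(x)w_l$ for all $x$.

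The operator $\Psi=(I-P_0)^{6n}-I$ has an integrable causal kernel. Choose $\varepsilon_1>0$ such that $|c_l(x)|\le1$ whenever $\|x\|\le\varepsilon_1\|\Psi\|_1$. Then choose $\varepsilon_2>0$ such that input errors of size at most $\varepsilon_2$ change the decision of each switchable gate by at most $\varepsilon_1$.

*Step 2: The digraph.* Take $A_0$ from Lemma 3.5, with $\|2a\|\ge\Delta+4$ for $a\in A_0$, and put $B=\{0\}\cup2A_0$. For each $b\in B$ there will be an output cluster $O_b$, which is to be held near $b$. Let $R$ consist of $2r-1$ agents of $O_0$. The agents are ordered as follows.

- First come the Byzantine agent and a root cluster, all with in-neighbor set $R$. The nominal output of the root is $0$.
- For each $a\in A_0$, a cluster listens to $r$ root agents and $r$ agents of $O_{2a}$. By (2), its nominal output is $a$.
- These clusters feed circuits that reproduce, within $\varepsilon_2/3$, the sources of the switchable gates for all $b\in B$. Such circuits exist by Lemma 3.5.
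- For each $b$, the $n'$ switchable gates feed a binary tree of averaging gates of depth $\nu$, followed by $L$ copies of $G$. All these gates use $P_0$, and the last one is $O_b$.

By Lemma 3.1, this digraph is $r$-robust for every $L$. In the first three groups, the nominal histories are the decisions obtained when each $O_b$ is replaced by the constant $b$. In the last group they are the constant $b$.

By (C1) and causality, there is $\delta\in(0,1]$, *independent of $L$*, with the following property. If on $[0,t_1]$ all link errors are at most $\delta$ and every agent of every $O_b$ is within $\delta$ of $b$, then on $[0,t_1]$ all inputs of the switchable gates are within $\varepsilon_2$ of their nominal values.

*Step 3: The attack.* In the circuits of the third group, the attacker sends the prescribed periodic signals. For each $b$, it picks one agent from each of the $n'$ switchable clusters and writes the average of their decisions as
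$$
\bar m=b+v+e,\qquad v=\frac1{n'}\sum_l\sigma_lw_l,
$$
with $v=e=0$ for $t<0$. It computes $u=\Psi e$, which depends only on the past of $e$. At each multiple of a sampling period $t_s$, it sets $\sigma_l=-1$ if
$$
J_l(t)=\int_0^t\big(\sigma_l-c_l(u)\big)\,dt'
$$
is nonnegative, and $\sigma_l=1$ otherwise.

On an interval $[0,t_1]$ as in Step 2, we have $\|e\|\le\varepsilon_1$ and hence $|c_l(u)|\le1$. During a sampling period, $\dot J_l\in[-2,0]$ if $J_l$ starts nonnegative, and $\dot J_l\in[0,2]$ otherwise. Therefore $|J_l|\le2t_s$, and the primitive of $v-u$ is bounded by $2t_s\max_l\|w_l\|$.

Put $Q=G^LP_0^{\nu+1}$. Since $\bar m-b=(I-P_0)^{6n}e+(v-u)$, integration by parts gives
$$
\|Q\bar m-b\|\le\varepsilon_1\|P_0\|_1^{\nu+1}\|G^L(I-P_0)^{6n}\|_1+2t_s\max_l\|w_l\|\,\big(\|Q(0)\|+\|\dot Q\|_1\big).\tag{6}
$$
By Lemma 3.3, choose $L$ so that the first term is at most $\delta/6$. Then choose $t_s$ so that the second term is at most $\delta/6$.

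*Step 4: Closing the loop.* Without link errors, every agent of $O_b$ has output exactly $Q\bar m$, by (2). With link errors bounded by $\kappa_0\le\delta$, the inputs of two members of a switchable cluster differ by at most $2\kappa_0$. All signals involved lie in a bounded set independent of $t_1$. The argument of (C1) therefore shows that, for small $\kappa_0$, every output in $O_b$ is within $\delta/6$ of $Q\bar m$.

Thus, as long as the outputs of every $O_b$ have stayed within $\delta$ of $b$, they are in fact within $\delta/2$ of $b$. They are continuous and start at $b$, so they never reach distance $\delta$. Between sampling instants the closed loop is a Carathéodory differential equation. Its solutions remain bounded and therefore extend to all $t\ge0$. Choose $i_1\in O_0$ and $i_2\in O_{2a}$ for some $a\in A_0$.

*Step 5: Other histories and paths.* Extend $\xi$ by zero to $t<0$, add it to all Byzantine messages, and subtract it from all signals. The rules are unchanged by this substitution, and
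$$
y_i-\xi=P_i(m_i-\xi)+(P_i\xi-\xi).
$$
The last term has norm at most $\kappa\int_0^\infty t\|P_i(t)\|dt$. A change of history contributes at most $\kappa\|P_i\|_1$ to the output. Both terms may be treated as errors on the outgoing links of $i$. For small $\kappa$, the total link error is at most $\kappa_0$ and the two terms sum to at most $1$. Steps 1–4 now give the assertion. ∎

*Proof of Theorem 3.1.* Statement 3 implies statement 1, with $r=2f+1$.

*1 ⇒ 2.* Use induction on $n$, the case $n=0$ being empty. By Lemma 3.2, every servo is nonresonant. A barrier $z$ must exist, since otherwise the preceding proof would produce persistent disagreement.

By Lemma 3.4, (4) holds, and $V=z^\perp$ is invariant under all $P(t)$ and all rules. Their restrictions to $V$ are servos and admissible rules in dimension $n-1$. Every solution of a restricted network also solves the original network, so the restricted family is defensible.

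By induction, $V$ has a basis $v_2,\dots,v_n$ in which the restrictions are lower triangular with nonnegative diagonal. In the basis $z,v_2,\dots,v_n$, the first row of $P(t)$ is $(h_P(t),0,\dots,0)$. This proves statement 2.

*2 ⇒ 3.* Work in the coordinates $\Gamma y$. Each coordinate of a decision lies between two values received from normal agents, so there is no finite escape time. On bounded intervals, $\dot y_i$ is bounded and $\theta$ is bounded away from zero, so events do not accumulate. The communication errors are $O(\theta(t))$.

Suppose that coordinate $l$ of the decisions satisfies (5) with $\alpha=\alpha_3$. Since $\alpha_3>1$, the signals $m_i^l$ converge to a common constant. Also,
$$
|m_i^l(t-t')-m_i^l(t)|\le C(1+t')\theta(t)\qquad(0\le t'\le t/2),
$$
and this difference is bounded for larger $t'$. Hence every exponentially decaying scalar kernel $g$ satisfies
$$
(gm_i^l)(t)=m_i^l(t)\int_0^\infty g+O(\theta(t)).\tag{7}
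$$

The off-diagonal entries of a servo have integral zero. By (7), once (5) is known for coordinates $1,\dots,l-1$, their contribution to $y_i^l$ is $O(\theta(t))$ and can be counted as a link error. Lemma 3.6 then gives (5) for coordinate $l$. By induction, all decisions, and hence all outputs, converge to a common constant.

Finally, $\dot y_i=P_i(0)m_i+\dot P_im_i$ and $\int_0^\infty\dot P_i=-P_i(0)$. Thus (7) gives $\|\dot y_i(t)\|\le C\theta(t)$, and consecutive events satisfy $\theta(t_{k+1})\le C\theta(t_k)(t_{k+1}-t_k)$. It follows that
$$
t_{k+1}-t_k\ge\min\Big\{1,\ C^{-1}\Big(\frac{\alpha_2}{1+\alpha_2}\Big)^{\alpha_3}\Big\}.\qquad\blacksquare
$$

**Remark 3.1.** For $\xi=0$, the messages in Theorem 3.2 are bounded and piecewise constant, with a positive dwell time on each link. The theorem covers the ET scheme (3) whenever $\theta(0)\le\kappa$. For positively homogeneous rules, such as $\operatorname{mid}_f$, rescaling the construction covers every $\theta(0)$. For controllable realizations, the permitted histories produce a set of initial states with nonempty interior.

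## IV. Case Studies

This section applies the theorems to the EL systems
$$
M_i\ddot q_i=\tau_i,\qquad M_i\in\mathcal M,\tag{8}
$$
where $\mathcal M$ is a nonempty set of constant symmetric positive-definite matrices.

### A. Exchanging Physical Positions

**Corollary 4.1.** Let $\tau_i=-k_d\dot q_i-k_p(q_i-m_i)$ with scalars $k_p,k_d>0$, and let $y_i=q_i$. The resulting family is defensible if and only if the matrices in $\mathcal M$ commute pairwise and $k_d^2\ge4k_p\lambda_{\max}(M)$ for all $M\in\mathcal M$.

*Proof.* Here $\tilde P(s)^{-1}=I+(k_d/k_p)sI+(s^2/k_p)M$. So $P(t)$ is triangular for all $t$ in a given basis exactly when $M$ is. The commutator of two simultaneously triangularizable symmetric matrices is both nilpotent and skew-symmetric, and hence zero. Conversely, commuting symmetric matrices are simultaneously diagonalizable.

The diagonal transfer functions are $k_p/(\lambda s^2+k_ds+k_p)$, where $\lambda$ runs over the eigenvalues of $M$. Their impulse responses are nonnegative exactly when $k_d^2\ge4k_p\lambda$. ∎

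For $n=1$, the condition says that the damping ratio is at least $1$. For damping ratios in $[1/\sqrt2,1)$, no frequency is amplified, and yet Theorem 3.2 applies.

For an example caused by coupling alone, freeze the inertia of the two-link arm in [1] at the elbow angles $0$ and $\pi/2$:
$$
M=\begin{bmatrix}1.90&1.18\\1.18&1.10\end{bmatrix},\qquad M'=\begin{bmatrix}1.74&1.10\\1.10&1.10\end{bmatrix}.
$$
Let $k_d^2\ge12k_p$. Both traces are at most $3$, so both types are overdamped and nonresonant. Each type alone admits resilient consensus on all $(2f+1)$-robust digraphs.

However, $(MM'-M'M)_{12}=0.1248\ne0$, so these symmetric $2\times2$ matrices have no common eigenvector. Theorem 3.2 therefore applies to the two types together, for all admissible rules, every $r$, and arbitrarily large damping.

### B. Feedback From the Plant to the Auxiliary Variable

Let all agents use the same linear controller
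$$
\tau=F(s)m-K(s)q,\qquad y=E(s)m+C(s)q,
$$
with real rational $n\times n$ matrices $F,K,E,C$. Assume that, for every $M\in\mathcal M$, the local loop is exponentially stable, the map $m\mapsto y$ is a servo, and $q$ tracks a constant $m$ without steady-state error.

**Corollary 4.2.** If $\mathcal M$ has nonempty interior among symmetric matrices and the family is defensible, then the range of $C(s)$ lies in one fixed line. In particular, $\operatorname{rank}C\le1$. Conversely, for every compact $\mathcal M$, some controller with $\operatorname{rank}C=1$ gives a defensible family.

*Proof.* Write $R_M=(s^2M+K)^{-1}$, so that $\tilde P_M=E+CR_MF$. Exact tracking gives $(R_MF)(0)=I$, and so $F$ is invertible as a rational matrix. By Theorem 3.1, all $\tilde P_M(s)$ share a constant real eigenvector $v$.

Fix an interior point $M$, and a real $s>0$ at which all these matrices are defined and $R_M,F$ are invertible. This excludes only finitely many $s$. Differentiating with respect to $M$ in a symmetric direction $X$ gives
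$$
CR_MXR_MFv\in\mathbb Rv .
$$
Since $R_MFv\neq0$, the vector $XR_MFv$ ranges over $\mathbb R^n$. Hence the range of $C(s)$ lies in the span of $v$. By rationality, this holds wherever $C$ is defined.

For the converse, use the torque of Corollary 4.1 with any positive gains, and let $Q_M(t)$ be the kernel from $m$ to $q$. By compactness, $\|Q_M(t)\|\le c\,e^{-\mu t}$ for some $c,\mu>0$ independent of $M$. With $e_n$ the last coordinate vector, set
$$
\dot\eta=\mu(m-\eta),\qquad y=\eta+\gamma e_ne_n^T(q-\eta),\qquad 0<\gamma\le\frac{\mu}{\mu+c}.
$$
The resulting servo is lower triangular. Its first $n-1$ diagonal entries equal $\mu e^{-\mu t}$, and the last is at least $((1-\gamma)\mu-\gamma c)e^{-\mu t}\ge0$. ∎

For example, take the observer of [1] with zero system matrix and add a tracking-error term:
$$
\dot\eta=\mu_1(m-\eta)+\gamma(q-\eta),\qquad y=\eta,\qquad \tau=-k_d\dot q-k_p(q-\eta).
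$$
For $\gamma=0$ the family is defensible. For $\gamma\ne0$, the matrix $C(s)=\gamma(s+\mu_1+\gamma)^{-1}I$ has rank $n$. If $n\ge2$, $\mathcal M$ has interior and the local loops remain stable, the family is therefore not defensible, however small $|\gamma|$ is.

## V. Conclusion

For linear servos and admissible rules, resilient consensus on all sufficiently robust digraphs is possible exactly when the dynamics form a common cascade of scalar systems with nonnegative impulse responses. In that case $(2f+1)$-robustness suffices.

The counterexamples are directed, use different messages on different links, and come with no bound on their size. The necessity result does not cover discontinuous rules, trimming relative to an agent's own value as in [2], [4], or nonlinear feedback into the transmitted variable. These cases, and the restriction to undirected graphs, are left open.

## Appendix

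### A. Proof of Lemma 3.1

Let $S$ be nonempty and not $r$-reachable, and let $i$ be its earliest member. All earlier in-neighbors of $i$ lie outside $S$, so there are fewer than $r$ of them. Hence $R\setminus\{i\}\subseteq\mathcal N_i$. It follows that $|R\setminus S|\le r-1$, that is, $|R\cap S|\ge r$. Two disjoint sets cannot both have this property. ∎

### B. Proof of Lemma 3.2

Let $P$ be resonant. The spectral radius of $\tilde P(s)$ is continuous on the closed right half-plane and vanishes at infinity. So for some $s_0$ with $\operatorname{Re}s_0>0$, the matrix $\tilde P(s_0)$ has an eigenvalue $\lambda_0$ with $1<|\lambda_0|<2$.

The function $s\mapsto\det(\lambda_0I-\tilde P(s))$ is not identically zero. By Rouché's theorem, every $\lambda$ sufficiently near $\lambda_0$ is an eigenvalue of $\tilde P(s)$ for some $s$ with $\operatorname{Re}s>0$. The solutions of $\lambda^L=2^k$, over integers $1\le k<L$, are dense in the annulus $1<|\lambda|<2$. Choose such a $\lambda$, a corresponding $s$, and an eigenvector $v$ with $\operatorname{Re}v\ne0$.

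Take a complete digraph on a set $R$ of $2r-1$ agents, all at rest at $0$. Add a directed ring of $L$ clusters of $r$ agents, each listening to the whole preceding cluster. Let clusters $1,\dots,k$ also listen to $r$ agents of $R$. This digraph is $r$-robust by Lemma 3.1.

Give every agent the servo $P$. By (2), there is a solution in which cluster $l$ has the output
$$
\operatorname{Re}\big(2^{-\min(l,k)}\lambda^le^{st}v\big).
$$
Its histories are bounded, and the output of cluster $L$ is unbounded. ∎

### C. Proof of Lemma 3.3

The first assertion resembles the Katznelson–Tzafriri theorem [9]. Since $G$ is not assumed to be power bounded, a direct proof is given.

Put $g(\lambda)=\lambda(1+\lambda)/2$ and $F_L(\lambda)=g(\lambda)^L(1-\lambda)^{6n}$. For $|\lambda|\le1$ and $x=|1-\lambda|$, the parallelogram identity gives
$$
|g(\lambda)|\le(1-x^2/4)^{1/2}\le e^{-x^2/8}.
$$
For $0\le k\le2n-1$ and $L\ge4n$, the Leibniz rule yields
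$$
|F_L^{(k)}(\lambda)|\le CL^ke^{-Lx^2/16}x^{6n-k}\le C'L^{(3k-6n)/2}\le C'L^{-3/2}.\tag{9}
$$

Let $X(\omega)=\tilde P_0(\mathrm j\omega)$ and
$$
Z=\begin{bmatrix}X&dX/d\omega\\0&X\end{bmatrix}.
$$
The eigenvalues $\lambda_1,\dots,\lambda_{2n}$ of $Z$ lie in the closed unit disc, and $\|Z\|\le C/(1+|\omega|)$. Newton interpolation and the Cayley–Hamilton theorem give
$$
F_L(Z)=\sum_{k=0}^{2n-1}F_L[\lambda_1,\dots,\lambda_{k+1}]\prod_{l=1}^k(Z-\lambda_lI).
$$
By the Hermite–Genocchi formula, the divided difference of order $k$ is bounded by $\sup_{|\lambda|\le1}|F_L^{(k)}(\lambda)|/k!$. So (9) implies $\|F_L(Z)\|=O(L^{-3/2})$, uniformly in $\omega$. For $|\omega|$ beyond a fixed bound we have $\|Z\|\le1/2$, and there $\|F_L(Z)\|\le C2^{-L}/|\omega|$. Hence $F_L(Z)\to0$ in $L^2(d\omega)$.

The upper blocks of $F_L(Z)$ are $F_L(X)$ and its derivative in $\omega$. By Plancherel's theorem, the kernel $K_L$ of $G^L(I-P_0)^{6n}$ satisfies $\int(1+t^2)\|K_L(t)\|^2dt\to0$. The Cauchy–Schwarz inequality gives $\|K_L\|_1\to0$.

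For the second assertion, note that the rational function $\det(I-\tilde P_0(s))$ tends to $1$ at infinity and so has finitely many zeros. Thus, for all but countably many $T$, the matrices $I-\tilde P_0(2\pi\mathrm jl/T)$ are invertible for all integers $l\ne0$.

For such $T$, consider the Banach space of continuous $T$-periodic functions with mean zero. On this space $P_0$ is compact by the Arzelà–Ascoli theorem, and $I-P_0$ is injective by comparison of Fourier coefficients. The Fredholm alternative makes $I-P_0$ invertible. Hence $y-\bar y=(I-P_0)^{6n}v$ for a bounded $v$, and $G^Ly\to\bar y$ uniformly. ∎

### D. Proof of Lemma 3.4

A gate with constant inputs shows that $\{y_1,\dots,y_d\}\vdash\Phi(y_1,\dots,y_d)$. Since $z$ and $-z$ are barriers, the assertion about the rules follows. Now fix $P\in\mathcal P$ and its rule.

*Claim.* Consider a gate with servo $P$ and constant normal inputs in $A$. Let $p,p'$ be its decisions for two Byzantine values, and suppose that $z^Tp=\max_{a\in A}z^Ta$. Then
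$$
z^TP(t)(p'-p)\le0\qquad(t\ge0).\tag{10}
$$

To prove the claim, translate so that $p=0$. Then $\max_{a\in A}z^Ta=0$, and $z^Tp'\le0$ because $A\vdash p'$. If (10) fails, continuity gives $t_1>0$ with $z^TP(t_1)p'>0$.

*The threshold of the rule.* Put $g_j(u)=z^Tp_j(u)$. These functions are odd, with $g_0=0$ and $g_r(u)=z^Tu$. Let $j<r$ be the largest index for which $g_j$ vanishes on some ball $\|u\|<\varrho$. Then there are arbitrarily small $u$ with $g_{j+1}(u)>0$. Each such $u$ has $z^Tu>0$, because $\{0,u\}\vdash p_{j+1}(u)$.

*A small overshoot.* Let the attacker select $p'$ on the intervals $[lT,lT+\beta)$, $l\in\mathbb Z$, and $p=0$ at other times. With $P(t)=0$ for $t<0$, the output is
$$
y(t)=\sum_{l\in\mathbb Z}\int_0^\beta P(t-lT-t')p'\,dt'.
$$
Exponential decay gives $\|y(t)\|\le C\beta$, uniformly for $T\ge1>\beta$. Choose $\beta<\min(1,t_1)$ so small that $C\beta\le\varrho/4$ and $\int_0^\beta z^TP(t_1-t')p'dt'>0$. Then choose $T$ outside the exceptional set of Lemma 3.3 and so large that $z^Ty(t_1)>0$.

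The mean of $z^Ty$ is $(\beta/T)z^Tp'\le0$. Therefore $z^Ty$ takes every value in $(0,z^Ty(t_1))$.

*Rectification.* Choose $u$ with $g_{j+1}(u)>0$ and $\|u\|<\min\{\varrho/2,z^Ty(t_1)\}$. Choose $t_*$ with $z^Ty(t_*)=z^Tu$, and put $b=y(t_*)-u$. Then $z^Tb=0$, and $\|y(t)-b\|<\varrho$ for all $t$.

Add a gate with $j$ copies of $y$, with $r-1-j$ copies of the source $b$, and with one Byzantine input. Whenever the attacker sends $b$, the decision $m$ of this gate satisfies
$$
z^Tm(t)=g_j(y(t)-b)=0.
$$
If the attacker sends $b+u$, then $z^Tm(t_*)=g_{j+1}(u)>0$. By continuity, $z^Tm$ stays positive on a short interval around $t_*$.

Let the attacker send $b+u$ on this interval and on its translates by multiples of $T$, and send $b$ otherwise. The output is $T$-periodic, and its mean $\bar m$ equals the mean of $m$. Thus $z^T\bar m>0$. By Lemma 3.3, $A\cup\{b\}\vdash\bar m$, which contradicts the barrier property. The claim follows.

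*Derivation of (4).* If $u\in z^\perp$, then every $p_l(u)$ lies in $z^\perp$. By (C4), inequality (10) applies to $p_l(u)$ and $p_{l+1}(u)$ in both orders, so
$$
z^TP(t)\big(p_{l+1}(u)-p_l(u)\big)=0.
$$
Summing over $l$ gives $z^TP(t)u=0$. Hence $z^TP(t)=h_P(t)z^T$ for a scalar function $h_P$.

Finally, take $u=-z$. The numbers $z^Tp_l(u)$ are nonpositive, start at $0$ and end at $-1$. So some $l$ has $z^Tp_l(u)=0>z^Tp_{l+1}(u)$. Applying (10) to this pair gives $h_P(t)\ge0$. ∎

### E. Proof of Lemma 3.5

By (C2), for every unit vector $z$ there is a finite set $A$ with $A\vdash0$ and $z^Ta<0$ for all $a\in A$. The last condition is open in $z$. Compactness of the sphere gives finitely many such sets and constants $\gamma,\Lambda>0$ with the following property: for each unit $z$, one of these sets satisfies $z^Ta\le-\gamma$ and $\|a\|\le\Lambda$ for all its elements.

Let $\|x\|\ge\Lambda^2/\gamma$, and take the set $A$ corresponding to $z=x/\|x\|$. Then $x+A\vdash x$, and
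$$
\|x+a\|^2\le\|x\|^2-2\gamma\|x\|+\Lambda^2\le\|x\|^2-\Lambda^2\qquad(a\in A).
$$
After finitely many repetitions, transitivity shows that $x$ is generated by a finite subset of the ball of radius $\Lambda^2/\gamma$. By (C3), the vertices of any cube containing this ball generate every point of the ball. ∎

### F. Proof of Lemma 3.6

The counting step below follows [2]. The additional issue is that the servos have infinite memory.

*Bounds that include the memory.* Write $h_i$ for the scalar servos. Each is analytic and nonnegative with integral $1$, so its zeros are isolated. For $a\ge0$, define the probability density
$$
h_i^a(t)=h_i(a+t)\Big/\int_a^\infty h_i,\qquad t\ge0 .
$$
These functions lie in a finite-dimensional space of decaying analytic functions, on which $\int_0^1|\cdot|$ and $\int_0^\infty|\cdot|$ are equivalent norms. So $\int_0^1h_i^a\ge c_0>0$ for all $i$ and $a$.

Let $\overline U(s)$ and $\underline U(s)$ be the supremum and infimum of $(h_i^am_i)(s)$ over $i\in\mathcal H$ and $a\ge0$. For $t\ge s$,
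$$
(h_i^am_i)(t)=\int_0^{t-s}h_i^a(t')m_i(t-t')dt'+(h_i^{a+t-s}m_i)(s)\int_{t-s}^\infty h_i^a.\tag{11}
$$

*Invariance without errors.* Suppose that there are no link errors after time $s$. Put $\varphi(t)=\max_{i\in\mathcal H}(y_i(t)-\overline U(s))_+$. Trimming gives $m_i(t)\le\overline U(s)+\varphi(t)$. By (11) with $a=0$, we get $\varphi(t)\le C\int_s^t\varphi$, so $\varphi=0$. The lower bound is symmetric. Hence all $m_i(t)$ and $(h_i^am_i)(t)$ remain in $[\underline U(s),\overline U(s)]$.

*Contraction without errors.* Unless this interval is a point, normalize it to $[0,1]$, shift $s$ to $0$, and put $T=N+2$. For each $\varepsilon>0$ there is $\psi(\varepsilon)>0$, depending only on $\varepsilon$, $N$ and the kernels, such that
$$
\int_l^{l+1}(1-m_i)\ge\varepsilon\quad\Longrightarrow\quad y_i\le1-\psi(\varepsilon)\ \text{ on }[l+1,T]\tag{12}
$$
for $0\le l\le T-1$. Indeed, choose $\zeta>0$ such that each set $\{t\in[0,T]:h_i(t)<\zeta\}$ has measure at most $\varepsilon/2$. Then (11) gives (12) with $\psi(\varepsilon)=\zeta\varepsilon/2$. The symmetric statement holds at the lower end.

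Set $\varepsilon_1=\psi(1/2)$ and $\varepsilon_{l+1}=\min\{\varepsilon_l,\psi(\varepsilon_l/2)\}$. Let $S_l^+$ be the set of normal agents that violate $y_i\le1-\varepsilon_l$ somewhere on $[l,T]$. Let $S_l^-$ be the set of those that violate $y_i\ge\varepsilon_l$ there. Both sequences of sets are nonincreasing. They are disjoint, because for each agent one of $\int_0^1m_i$ and $\int_0^1(1-m_i)$ is at least $1/2$.

If both sets are nonempty, one of them, say $S_l^+$, contains an agent $i$ with $2f+1$ in-neighbors outside it. At least $f+1$ of these are normal, so $m_i\le1-\varepsilon_l/2$ on $[l,l+1]$. By (12), $i\notin S_{l+1}^+$.

Consequently one of $S_{N+1}^{\pm}$ is empty. If it is $S_{N+1}^+$, then all normal decisions are at most $1-\varepsilon_{N+1}$ on $[T-1,T]$, and (11) gives $\overline U(T)\le1-c_0\varepsilon_{N+1}$. The other case is symmetric. Thus $W=\overline U-\underline U$ contracts by a fixed factor $\varrho<1$ in time $T$.

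*Link errors.* On $[s,s+T+1]$, compare the actual solution with the error-free solution that has the same past and the same Byzantine messages. The map $\operatorname{mid}_f$ is $1$-Lipschitz in the maximum norm. By Grönwall's inequality, the two sets of decisions differ by $O((1+s)^{-\alpha})$. Hence
$$
W(s+T)\le\varrho W(s)+C(1+s)^{-\alpha},
$$
and all actual decisions on this interval lie within $C(1+s)^{-\alpha}$ of $[\underline U(s),\overline U(s)]$. Iterating over $s=0,T,2T,\dots$ gives $W(s)=O((1+s)^{-\alpha})$ at these times, and (5) follows. ∎

## Acknowledgment of Techniques

The attack in Step 3 of the proof of Theorem 3.2 adapts the noise-shaping idea of sigma–delta modulation; see [10]. Lemma 3.1 is a variant of the vertex-addition construction of robust graphs in [2].

## References

[1] Y. Fu, G. Wen, D. Zhao, W. X. Zheng, and X. Li, "Event-triggered resilient consensus of networked Euler-Lagrange systems under Byzantine attacks," arXiv:2507.15283, 2025.

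[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[3] J. Yan, X. Li, Y. Mo, and C. Wen, "Resilient multi-dimensional consensus in adversarial environment," arXiv:2001.00937.

[4] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," arXiv:1701.03430.

[5] H. J. LeBlanc and X. Koutsoukos, "Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[6] X. Gong *et al.*, "Resilient output consensus control of heterogeneous multi-agent systems against Byzantine attacks: A twin layer approach," arXiv:2303.15299.

[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

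[8] D. Swaroop, J. K. Hedrick, C. C. Chien, and P. Ioannou, "A comparison of spacing and headway control laws for automatically controlled vehicles," *Vehicle Syst. Dyn.*, vol. 23, pp. 597–625, 1994.

[9] Y. Katznelson and L. Tzafriri, "On power bounded operators," *J. Funct. Anal.*, vol. 68, pp. 313–328, 1986.

[10] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, pp. 679–710, 2003.
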